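# Sharp Bounds on Equilibrium Selection in Multi-Topic Projected Opinion Dynamics

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study which equilibrium is reached in the budget-constrained opinion dynamics of Wankhede, Mandal, Martínez and Tallapragada on undirected signed networks. Their paper states that, for a positive semi-definite Jacobian, opinions converge to the equilibrium nearest to the initial opinions. We refute this with three agents and find the best approximation factor that can replace it. Suppose that each preference weight of each agent is at least twice the total weight of its antagonistic links. Then the distance from the initial opinions to their limit exceeds the distance to the nearest equilibrium by a factor of at most $2/\sqrt3$ for one topic, $(1+\sqrt{13})/\sqrt8$ for two topics, and $2$ for three or more. Examples with many agents show that none of these constants can be lowered. Under positive semi-definiteness alone, the best factor is $2$ for every number of topics. If "twice" is replaced by any smaller multiple, there is no finite factor.

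## I. Introduction

When a model of opinion formation has many equilibria, convergence alone does not predict the outcome. Linear averaging on an undirected network selects the equilibrium nearest to the initial opinions. Budgets change this. An agent that has spent its budget continues to pull its neighbors but cannot follow them, and the whole group drifts as a result. In this paper, we determine exactly how large this effect can be in the resource allocation model of [1]. The answer depends on the number of topics.

### Literature review

Wankhede, Mandal, Martínez and Tallapragada [1] add antagonistic relations and hard budgets to a model of Taylor type [2]. They prove convergence to the equilibrium set, and uniqueness of the equilibrium under *very weak antagonistic relations*. For a positive semi-definite Jacobian, the equilibria are the Nash equilibria of an underlying game, and [1, Theorem 4.6(3)] asserts that the nearest one is selected.

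Selection of the nearest equilibrium does hold for symmetric linear models, such as Altafini's model on undirected networks [3] and the linearly constrained dynamics of [4]. Subspace constraints in a nonlinear model are studied in [5]. Projected consensus with private convex sets is analyzed in [6], [7], where the aim is to reach some common feasible point.

It is well known that projection methods with inequality constraints can miss the nearest solution, which is the reason for Dykstra's correction [8]. The closest quantitative result that we know is the general factor $2$, valid whenever the distance to every solution is non-increasing [9]. We are not aware of earlier sharp constants for budget constraints.

We borrow four ideas: the gauge transformation of [3], sums of convex functions as Lyapunov functions for averaging (see, e.g., [10]), the rotation of a vector by many small projections (see, e.g., [11]), and a doubling of variables similar to Gremban's [12].

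### Statement of contributions

Let $\rho$ be the distance from the initial opinions to their limit, divided by the distance to the nearest equilibrium. Let $w_i^j$ be the preference weights of agent $i$, and let $d_i$ be the total weight of its antagonistic links. The table gives the supremum of $\rho$ over networks of all sizes with $m$ topics. Its first row follows from [1, Theorem 4.7], and we prove the others.

| Condition | $m=1$ | $m=2$ | $m\ge3$ |
|---|---|---|---|
| all $w_i^j>2d_i$ | $1$ | $1$ | $1$ |
| all $w_i^j\ge 2d_i$ | $2/\sqrt3\approx1.155$ | $(1+\sqrt{13})/\sqrt8\approx1.628$ | $2$ |
| positive semi-definite Jacobian | $2$ | $2$ | $2$ |
| all $w_i^j>(2-\varepsilon)d_i$, for a fixed $\varepsilon>0$ | $\infty$ | $\infty$ | $\infty$ |

1. The second row is our main result. For one and two topics, we improve the general factor $2$ through non-smooth Lyapunov functions that exploit the positivity of prices (Theorem 4.4).
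2. We construct matching examples for every $m$ (Theorem 5.5). All agents in them have the same preference, and all can afford it. The examples use widely separated influence weights and, for $m\ge2$, agent-dependent prices.
3. We prove the last two rows in Section VI. Section VII gives a three-agent counterexample to [1, Theorem 4.6(3)] that can be checked by hand.

### Notation

All vector norms are Euclidean, matrix norms are the induced ones, and vector inequalities are entrywise. The $j$th entry of $x$ is $x^j$. The standard basis vectors are $e_j$, and $\mathbf 1$ is a vector of ones. For a closed convex set $\mathcal X$, we write $\mathcal P_{\mathcal X}$ for the projection onto it, and $T_{\mathcal X}(x)$ and $\mathcal N_{\mathcal X}(x)$ for its tangent and normal cones. We set $\mathcal O:=\mathbb R^m_{\ge0}\cup\mathbb R^m_{\le0}$ and $H(v):=\{x\mid\langle v,x\rangle\le0\}$.

## II. Preliminaries

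Let $\mathcal X$ be a non-empty closed convex subset of a Euclidean space. Let $g(x)=Qx+g_0$, with $Q$ symmetric and positive semi-definite. We use the following standard facts.

From each point of $\mathcal X$, the projected system $\dot x=\mathcal P_{T_{\mathcal X}(x)}(-g(x))$ and the inclusion
$$\dot x\in-g(x)-\mathcal N_{\mathcal X}(x)\tag{1}$$
have the same unique absolutely continuous solution [13], [14]. By Moreau's decomposition, the normal vector $-g(x)-\dot x$ has norm at most $\|g(x)\|$ almost everywhere. If (1) has an equilibrium, then every solution converges to an equilibrium [15].

**Lemma 2.1** ***(Comparison with an approximate solution.)*** Let $x$ solve (1). Let $y:[0,T]\to\mathcal X$ be absolutely continuous, with $\dot y\in-g(y)-\mathcal N_{\mathcal X}(y)+r$ almost everywhere for an integrable residual $r$. Then
$$\|x(T)-y(T)\|\le\|x(0)-y(0)\|+\int_0^T\|r(t)\|\,dt .$$

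*Proof:* Both $g$ and $\mathcal N_{\mathcal X}$ are monotone, so $\frac12\frac{d}{dt}\|x-y\|^2\le\|r\|\,\|x-y\|$ almost everywhere. Integration gives the claim. ∎

In particular, the distance between two solutions does not increase, and neither does the distance from a solution to an equilibrium $x^*$. Hence the limit $x_\infty$ satisfies the familiar bound
$$\|x_\infty-x(0)\|\le\|x_\infty-x^*\|+\|x^*-x(0)\|\le2\|x^*-x(0)\|.\tag{2}$$

## III. Modeling and Problem Setup

We recall the model of [1]. There are $n$ agents and $m$ topics. Agent $i$ has a price vector $c_i$ and a budget $B_i$, and its opinion $z_i$ lies in
$$\mathcal K_i:=\{z_i\in\mathbb R^m\mid z_i\ge0,\ c_i^\top z_i\le B_i\}.$$
It also has a preference $p_i$ and preference weights $D_i=\operatorname{diag}(w_i^1,\dots,w_i^m)$. The influence weights are $a_{ik}\in\mathbb R$, with $a_{ii}=0$. We keep the standing assumptions of [1].

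**(SA1)** The weights satisfy $a_{ik}=a_{ki}$, and the graph of non-zero weights is connected.

**(SA2)** For all $i$ and $j$, we have $p_i\ge0$, $w_i^j>0$, $c_i>0$ and $B_i>0$.

With $\mathcal K:=\prod_i\mathcal K_i$, the opinions evolve according to
$$\dot z=\mathcal P_{T_{\mathcal K}(z)}(-f(z)),\qquad f_i(z):=D_i(z_i-p_i)+\sum_k a_{ik}(z_i-z_k).\tag{3}$$
Thus $f(z)=Jz-Dp$, where $D=\operatorname{blkdiag}(D_1,\dots,D_n)$ and the Jacobian $J$ is symmetric. Solutions exist and are unique, and the equilibrium set
$$\mathcal E=\{z\in\mathcal K\mid -f(z)\in\mathcal N_{\mathcal K}(z)\}$$
is non-empty and closed [1, Section IV].

Let $d_i:=\sum_{k:\,a_{ik}<0}|a_{ik}|$. We consider three hypotheses.

**(H1)** *(Very weak antagonism.)* $w_i^j>2d_i$ for all $i,j$.

**(H2)** *(Very weak antagonism, with equality allowed.)* $w_i^j\ge2d_i$ for all $i,j$.

**(H3)** $J$ is positive semi-definite.

Hypothesis (H1) is Assumption (A2) of [1]. To relate the hypotheses, put $R_i:=D_i-2d_iI$. For every $u\in\mathbb R^{mn}$,
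$$(Ju)_i=R_iu_i+\sum_k|a_{ik}|\big(u_i-\operatorname{sgn}(a_{ik})u_k\big),\tag{4}$$
$$u^\top Ju=\sum_iu_i^\top R_iu_i+\sum_{i<k}|a_{ik}|\,\|u_i-\operatorname{sgn}(a_{ik})u_k\|^2.\tag{5}$$
Hence (H1) $\Rightarrow$ (H2) $\Rightarrow$ (H3). Under (H3), the facts of Section II apply to (3).

**Definition 3.1** ***(Selection ratio.)*** If the solution of (3) from $z_0\in\mathcal K\setminus\mathcal E$ converges to $z_\infty$, its selection ratio is
$$\rho:=\frac{\|z_\infty-z_0\|}{\min_{z^*\in\mathcal E}\|z^*-z_0\|}.$$

### Objectives

The assertion of [1, Theorem 4.6(3)] is that $\rho=1$ under (H3). We seek the true supremum of $\rho$ under (H2) and under (H3). Under (H2), we will show that it equals
$$\kappa_1:=\frac2{\sqrt3},\qquad\kappa_2:=\frac{1+\sqrt{13}}{\sqrt8},\qquad\kappa_m:=2\quad(m\ge3).$$
Note that $\kappa_2^2=(7+\sqrt{13})/4$.

## IV. Upper Bounds on the Selection Ratio

Call $v\in\mathbb R^m$ a *reaction at* $x$ if $v\in\mathcal O$ and $\langle v,x\rangle\ge0$. Let $\mathcal R(x)$ be the set of finite sums of reactions at $x$. We first show that, in suitable coordinates, the dynamics consists of averaging and reactions.

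**Lemma 4.1** ***(Reduction to averaging with reactions.)*** Suppose (H2) holds. Let $z(t)\to z_\infty$ solve (3), and let $z^*\in\mathcal E\setminus\{z_\infty\}$. Then there are signs $\sigma_i\in\{\pm1\}$ and a vector $q\ne0$ such that every $x_i(t):=\sigma_i(z_i(t)-z_i^*)$ converges to $q$. Moreover, almost everywhere,
$$\dot x_i\in\sum_k|a_{ik}|(x_k-x_i)-\mathcal R(x_i).\tag{6}$$
The same holds with $(\sigma,q)$ replaced by $(-\sigma,-q)$.

*Proof:* Let $u:=z_\infty-z^*$. The equilibrium conditions give $\langle f(z^*),u\rangle\ge0\ge\langle f(z_\infty),u\rangle$, so $u^\top Ju\le0$. By (5), $u_i=\operatorname{sgn}(a_{ik})u_k$ on every link. The graph is connected and $u\neq0$. Hence $u_i=\sigma_iq$ for some signs $\sigma_i$ and some $q\ne0$, and $\operatorname{sgn}(a_{ik})=\sigma_i\sigma_k$ on every link. These relations also hold for $(-\sigma,-q)$.

Write $\dot z_i=-f_i(z)-\nu_i$ and $f_i(z^*)=-\nu_i^*$, where $\nu_i\in\mathcal N_{\mathcal K_i}(z_i)$ and $\nu_i^*\in\mathcal N_{\mathcal K_i}(z_i^*)$. By (4),
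$$\dot x_i=\sum_k|a_{ik}|(x_k-x_i)-\big(R_ix_i+\sigma_i\nu_i-\sigma_i\nu_i^*\big).$$
Since $R_i$ is diagonal and non-negative, each coordinate component of $R_ix_i$ is a reaction at $x_i$.

The normal cones of $\mathcal K_i$ are generated by the outer normals $v\in\{c_i,-e_1,\dots,-e_m\}\subset\mathcal O$ of the active constraints. For such a normal, $\langle\sigma_iv,x_i\rangle=\langle v,z_i-z_i^*\rangle$. This is non-negative if the constraint is active at $z_i$, and non-positive if it is active at $z_i^*$. Therefore $\sigma_i\nu_i$ and $-\sigma_i\nu_i^*$ both belong to $\mathcal R(x_i)$. ∎

Our Lyapunov functions are the support functions of the following sets.

**Definition 4.2** ***(Test set.)*** For a non-empty compact set $S\subset\mathbb R^m$, let $\psi_S(x):=\max_{s\in S}\langle s,x\rangle$. We call $S$ a *test set* if, for every $x$, some maximizer $s(x)$ satisfies $\langle s(x),v\rangle\ge0$ for all reactions $v$ at $x$.

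This requirement on $s(x)$ holds in each of the following cases:
$$s(x)\in\mathbb R_{\ge0}\,x;\qquad x>0\text{ and }s(x)\ge0;\qquad x<0\text{ and }s(x)\le0.\tag{7}$$
The first case is immediate. In the other two, all reactions at $x$ are non-negative or non-positive, respectively.

**Lemma 4.3** ***(A test set bounds the ratio.)*** In the setting of Lemma 4.1, suppose that a test set $S$ and a number $\lambda>0$ satisfy
$$\|s-q\|^2\le\lambda\big(2\psi_S(q)-\|q\|^2\big),\qquad\forall s\in S.\tag{8}$$
Then $\|z_\infty-z(0)\|^2\le(1+\lambda)\|z^*-z(0)\|^2$.

*Proof:* The functions $x_i(\cdot)$ and $\psi_S(x_i(\cdot))$ are absolutely continuous. Fix a time $t$ at which they are all differentiable and (6) holds, and put $s_i:=s(x_i(t))$. The non-negative function $\psi_S(x_i(\cdot))-\langle s_i,x_i(\cdot)\rangle$ vanishes at $t$, so its derivative there is zero. Thus
$$\frac d{dt}\sum_i\psi_S(x_i)=\sum_i\langle s_i,\dot x_i\rangle\le-\sum_{i<k}|a_{ik}|\langle s_i-s_k,x_i-x_k\rangle\le0.$$
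The last inequality holds because $s_i$ and $s_k$ are maximizers for $x_i$ and $x_k$. Letting $t\to\infty$ gives
$$n\,\psi_S(q)\le\sum_i\psi_S(x_i(0)).\tag{9}$$

For any $x$, Young's inequality and (8) give
$$2\psi_S(x)-2\langle q,x\rangle=2\langle s(x)-q,x\rangle\le\lambda\|x\|^2+2\psi_S(q)-\|q\|^2.$$
Equivalently,
$$\|x-q\|^2\le(1+\lambda)\|x\|^2+2\big(\psi_S(q)-\psi_S(x)\big).$$
Sum this over $x=x_i(0)$ and apply (9). ∎

**Theorem 4.4** ***(Upper bounds under very weak antagonism with equality allowed.)*** Suppose (H2) holds. Then every solution of (3) starting outside $\mathcal E$ has $\rho\le\kappa_m$.

*Proof:* For $m\ge3$, this is (2). For $m\le2$, let $z^*$ be the equilibrium nearest to $z_0$. We may assume $z^*\ne z_\infty$, and we take $q$ from Lemma 4.1.

*One topic.* Let $S=\{0,2q\}$, with $s(x)=2q$ if $qx>0$ and $s(x)=0$ otherwise. By (7), $S$ is a test set. Condition (8) reads $q^2\le3\lambda q^2$. It holds for $\lambda=1/3$, so $\rho^2\le4/3$.

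*Two topics.* Define the quadrant $\Gamma:=\{x\mid x^1\ge0\ge x^2\}$ and the quarter discs $\Gamma_r:=\{x\in\Gamma\mid\|x\|\le r\}$. For $\ell=(\ell_1,\ell_2)\ge0$, let
$$S_\ell:=\Gamma_{\ell_1}\cup(-\Gamma_{\ell_2})\cup\{\ell\}.$$
This is a test set, because the following maximizers all satisfy (7).

- For $x=0$, take $s(x)=0$.
- For $x\in\Gamma\setminus\{0\}$, take $s(x)=\ell_1x/\|x\|$. Here $\langle s,x\rangle\le0$ for $s\in-\Gamma$, and $\langle\ell,x\rangle\le\ell_1\|x\|$.
- For $x\in-\Gamma\setminus\{0\}$, take $s(x)=\ell_2x/\|x\|$, by symmetry.
- For $x>0$, take $s(x)=\ell$, since $s\le\ell$ for all $s\in S_\ell$.
- For $x<0$, take the better of $(0,-\ell_1)$ and $(-\ell_2,0)$. Every $s\in S_\ell$ is entrywise at least one of these two points.

We verify (8) with $\lambda:=(3+\sqrt{13})/4=\kappa_2^2-1$. We will use
$$2\lambda-\frac{13}4=\frac{2\sqrt{13}-7}4>0.\tag{10}$$
After reversing all signs if necessary, either $q\in\Gamma$ or $q>0$.

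If $q\in\Gamma$, take $\ell=(\frac32\|q\|,0)$, so that $S_\ell=\Gamma_{\ell_1}$. The right side of (8) is $2\lambda\|q\|^2$. The left side is at most $\frac{13}4\|q\|^2$, since $\langle s,q\rangle\ge0$. Hence (8) follows from (10).

If $q=(\alpha,\beta)>0$, put $\gamma:=\frac{\sqrt{13}}2-1$ and take
$$\ell_1=\tfrac32\alpha+\gamma\beta,\qquad\ell_2=\tfrac32\beta+\gamma\alpha.$$
Since $\psi_{S_\ell}(q)=\langle\ell,q\rangle$ and $4\lambda\gamma=(7+\sqrt{13})/2$, the right side of (8) is
$$\Lambda:=2\lambda(\alpha^2+\beta^2)+\tfrac{7+\sqrt{13}}2\,\alpha\beta.$$
For $s\in\Gamma_{\ell_1}$, we have $\langle s,q\rangle\ge-\ell_1\beta$. Therefore
$$\begin{aligned}\|s-q\|^2&\le(\ell_1+\beta)^2+\alpha^2=\tfrac{13}4(\alpha^2+\beta^2)+\tfrac{3\sqrt{13}}2\,\alpha\beta\\&=\Lambda-\tfrac{2\sqrt{13}-7}4(\alpha-\beta)^2\le\Lambda.\end{aligned}$$
Exchanging the topics gives the same bound for $s\in-\Gamma_{\ell_2}$. Finally,
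$$\|\ell-q\|^2\le(\tfrac12+\gamma)^2\|q\|^2\le2\|q\|^2\le\Lambda.$$
Thus (8) holds, and Lemma 4.3 completes the proof. ∎

## V. Matching Lower Bounds

We build the examples in an auxiliary consensus system and then realize them in (3).

A *group* is a finite set of agents, each with a vector $v_i\in\mathcal O$ and an initial state $x_i(0)\in H(v_i)$. An agent is *free* if $v_i=0$. Given weights $\omega_{ik}=\omega_{ki}>0$ for all pairs $i\ne k$, the group evolves by
$$\dot x_i\in\sum_{k\ne i}\omega_{ik}(x_k-x_i)-\mathcal N_{H(v_i)}(x_i).\tag{11}$$
This is a system of the form (1), and the origin is an equilibrium.

**Definition 5.1** ***(Steering.)*** A group *can be steered to* $y\in\bigcap_iH(v_i)$ if, for every $\delta>0$, some choice of weights puts the limit of (11) within $\delta$ of $\mathbf 1\otimes y$.

The weights are constant in time. A group whose members all start at $y$ can trivially be steered to $y$. The next lemma uses separated time scales to perform several operations in sequence.

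**Lemma 5.2** ***(Joining two groups.)*** Suppose that disjoint groups $G_1,G_2$ of sizes $n_1,n_2$ can be steered to $y_1,y_2$. Let $y\in H(v_i)$ for all $i\in G_1\cup G_2$. Then $G_1\cup G_2$ can be steered to $y$ in each of the following cases:

(a) $y=(n_1y_1+n_2y_2)/(n_1+n_2)$;

(b) $G_2$ is a single agent with half-space $H$, and $y_2=y=\mathcal P_H(y_1)$.

*Proof:* Let $u$ be the state in which all members of $G_l$ are at $y_l$, for $l=1,2$. Choose the weights inside the two groups, and a time $T$, so that the uncoupled solution is at distance less than $\delta$ from $u$ at time $T$.

Give weight $\epsilon$ to every pair of agents in different groups. On $[0,T]$, the uncoupled solution solves the coupled system with residual $O(\epsilon)$. By Lemma 2.1, for small $\epsilon>0$ the coupled solution is also within $\delta$ of $u$ at time $T$. Distances between solutions do not increase, so it suffices to show that the coupled solution starting at $u$ converges to $\mathbf 1\otimes y$.

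In case (a), each member of $G_l$ follows $y+e^{-\epsilon(n_1+n_2)t}(y_l-y)$. In case (b), each member of $G_1$ follows $y+e^{-\epsilon t}(y_1-y)$. The agent in $G_2$ then stays at $y$, because the force on it is a positive multiple of $y_1-y\in\mathcal N_H(y)$. In both cases the curves are feasible by convexity, solve (11), and converge to $y$. ∎

For an integer $h\ge2$, let $\chi_h:=\cos^h(\pi/(2h))$. Note that $\chi_h\to1$ as $h\to\infty$.

**Lemma 5.3** ***(Quarter turn.)*** Let $u,u'$ be orthonormal, with $u$ and $-u'$ both non-negative or both non-positive. Suppose that a group can be steered to $ru$, where $r>0$, and that all its sets $H(v_i)$ contain $u'$. Then we can add $h$ agents so that the enlarged group can be steered to $r\chi_hu'$. The new initial states have norm at most $r$, and each new half-space contains
$$\{x\mid\langle u,x\rangle\le0\le\langle u',x\rangle\}.\tag{12}$$

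*Proof:* With $\theta=\pi/(2h)$, define for $0\le j\le h$
$$u_j=\cos(j\theta)u+\sin(j\theta)u',\quad v_j=\sin(j\theta)u-\cos(j\theta)u',\quad y_j=r\cos^j(\theta)\,u_j.\tag{13}$$
Then $v_j\in\mathcal O$, and $H(v_j)$ contains the set (12). Moreover,
$$\langle v_l,u_j\rangle=\sin((l-j)\theta),\qquad u_{j-1}=\cos(\theta)u_j+\sin(\theta)v_j.\tag{14}$$
Hence $y_j=\mathcal P_{H(v_j)}(y_{j-1})$, and $y_j\in H(v_l)$ for $l\le j$. The sets of the original members also contain $y_j$, since they are convex cones containing $u$ and $u'$.

For $j=1,\dots,h$, add an agent with half-space $H(v_j)$ and initial state $y_j$, and apply Lemma 5.2(b). ∎

We now return to the original model. A perturbation is needed because (SA2) requires strictly positive prices.

**Lemma 5.4** ***(Realization by budgets.)*** Suppose that a group with at least two free agents and with $x(0)\ne0$ can be steered to $y$. For every $\delta>0$, there is an instance of (3) satisfying (SA1), (SA2) and (H2), with identical preferences and $p\in\mathcal E$, and an initial condition $z_0$ such that
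$$\|z_0-p\|=\|x(0)\|,\qquad\|z_\infty-z_0\|\ge\|x(0)-\mathbf 1\otimes y\|-\delta.$$

*Proof:* Fix weights for which the limit $x_\infty$ of (11) is within $\delta/2$ of $\mathbf 1\otimes y$. Fix $T$ with $\|x(T)-x_\infty\|<\delta/2$. Let $r:=\|x(0)\|$, and normalize the non-zero $v_i$ to unit length.

Choose signs $\sigma_i$ with $\sigma_iv_i\ge0$, giving opposite signs to two free agents. For $\eta>0$, set
$$a_{ik}=\sigma_i\sigma_k\omega_{ik},\qquad w_i^j=2d_i,\qquad p_i=2r\mathbf 1,$$
$$c_i=\sigma_iv_i+\eta\mathbf 1,\qquad B_i=c_i^\top p_i+\eta\sqrt m\,r.$$
The graph is complete and every agent has an antagonistic link. Hence (SA1), (SA2) and (H2) hold. Also $p\in\mathcal K$ and $f(p)=0$, so $p\in\mathcal E$.

By (4), the coordinates $x_i'=\sigma_i(z_i-p_i)$ turn (3) into (11), with $H(v_i)$ replaced by $\mathcal C_i:=\sigma_i(\mathcal K_i-p_i)$. A vector $\xi$ with $\|\xi\|\le r$ lies in $\mathcal C_i$ if and only if $\langle v_i,\xi\rangle\le\eta(\sqrt m\,r-\sigma_i\mathbf 1^\top\xi)$. For such vectors,
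$$\xi\in H(v_i)\ \Longrightarrow\ \xi\in\mathcal C_i\ \Longrightarrow\ \langle v_i,\xi\rangle\le2\eta\sqrt m\,r.\tag{15}$$

Start from $x'(0)=x(0)$. Both solutions have norm at most $r$ at all times, since the origin is an equilibrium of both systems. Write $\dot x=-Qx-\nu$ and $\dot x'=-Qx'-\nu'$, where $Q$ is the common Laplacian operator and $\nu,\nu'$ are normal vectors.

Each $\nu_i$ is a non-negative multiple of $v_i$, with $\langle\nu_i,x_i\rangle=0$ and $\|\nu_i\|\le\|Q\|r$. By (15), $\langle\nu',x-x'\rangle\le0$. Using (15) again,
$$\tfrac12\tfrac d{dt}\|x-x'\|^2\le\langle\nu,x'\rangle\le2n\sqrt m\,\|Q\|r^2\eta.$$
Thus $\|x'(T)-x_\infty\|<\delta/2$ for small $\eta$.

The equilibrium condition for (11) gives $\langle Qx_\infty,x_\infty\rangle=0$, so $Qx_\infty=0$. By (15), $x_\infty$ is therefore also an equilibrium of the primed system. It follows that the limit of $x'$ is within $\delta/2$ of $x_\infty$, and hence within $\delta$ of $\mathbf 1\otimes y$. The change of coordinates is an isometry, which proves the claim. ∎

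**Theorem 5.5** ***(The constants are sharp.)*** For every $m\ge1$ and $\varepsilon>0$, some instance of (3) with $m$ topics satisfies (H2) and has a solution with $\rho>\kappa_m-\varepsilon$. In this instance, all agents have the same preference, and it is feasible for each of them.

*Proof:* By Lemma 5.4, it suffices to find groups, and points $y$ to which they can be steered, for which
$$\|x(0)-\mathbf 1\otimes y\|^2\,/\,\|x(0)\|^2\tag{16}$$
approaches $\kappa_m^2$. We first let an integer $N$ tend to infinity, and then let $h\to\infty$. The agents that are not free have bounded initial states, and their number does not depend on $N$. They therefore do not affect the limit of (16).

*One topic.* Take $2N$ free agents at $1$, and one agent at $0$ with half-space $H(1)$. By Lemma 5.2(b), this group can be steered to $0$. Join it to $N$ free agents at $-1$, using Lemma 5.2(a). The result can be steered to $y=-N/(3N+1)$, and (16) tends to
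$$\frac{2(4/3)^2+(2/3)^2}{3}=\frac43.$$

*Two topics.* Let $\tau:=(\sqrt{13}-3)/2$, so that $\tau^2=1-3\tau$. Take $N$ free agents at $(1,\tau)$, and one agent at $e_1$ with half-space $H(e_2)$. This group can be steered to $e_1$. By Lemma 5.3 with $(u,u')=(e_1,-e_2)$, an enlargement can be steered to $-\chi_he_2$.

Exchanging the topics gives a second group of the same size, which can be steered to $-\chi_he_1$. All half-spaces in both groups contain $\mathbb R^2_{\le0}$. By Lemma 5.2(a), their union can be steered to $y=-\frac{\chi_h}2(1,1)$. Then (16) tends to
$$\frac{(3/2)^2+(\tau+1/2)^2}{1+\tau^2}=\frac{7/2-2\tau}{2-3\tau}=\frac{5+\tau}2=\frac{7+\sqrt{13}}4.$$

*Three or more topics.* Take $N$ free agents at $e_1$. Apply Lemma 5.3 three times, along the route
$$e_1\ \longrightarrow\ -e_2\ \longrightarrow\ e_3\ \longrightarrow\ -e_1.$$
The sign condition on $u$ and $-u'$ holds in each turn. By (12), the half-spaces of the first turn contain $e_3$ and $-e_1$, and those of the second turn contain $-e_1$. So all three applications are valid. The final group can be steered to $y=-\chi_h^3e_1$, and (16) tends to $4$. ∎

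**Remark 5.6** ***(Role of the number of topics.)*** A budget can turn a deviation from equilibrium almost without shortening it only if the deviation is almost orthogonal to a positive price vector. With one topic this is impossible. With two topics, such directions form two separate quarter circles. With three topics, they connect a vector to its negative.

**Remark 5.7** ***(Two neighboring settings.)*** Increase all preference weights in the examples by $\epsilon>0$. Then (H1) holds and $p$ is the unique equilibrium. By Lemma 2.1, however, the new solution is within $\epsilon t\|z_0-p\|$ of the old one at time $t$. So under (H1), opinions can remain near the distant point $z_\infty$ for an arbitrarily long time.

Next, take $D=0$ and all $a_{ik}\ge0$, which gives continuous-time projected consensus on the budget sets. Section IV does not use $w_i^j>0$, and for $m\le2$ our examples allow all $\sigma_i=1$. Hence $\kappa_1$ and $\kappa_2$ are also the sharp constants for this system, which has no antagonistic relations.

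## VI. When Antagonism Is Stronger

The improvement over (2) for one and two topics is lost when (H2) is relaxed to (H3).

In this section it suffices to construct examples with one topic and unit prices. Further topics can be added with the same preference weights, unit prices, zero preferences and zero initial opinions. Solutions and equilibria extended by zeros remain solutions and equilibria, and $J$ has the same distinct eigenvalues.

**Theorem 6.1** ***(Positive semi-definite Jacobian.)*** For every $m\ge1$, the supremum of $\rho$ under (H3) equals $2$.

*Proof:* The upper bound is (2). For the lower bound, we construct a quadratic flow on a box and then embed it in (3).

*Step 1: A flow on a box.* Fix $h\ge3$. Define $u_j,v_j,y_j\in\mathbb R^2$ by (13), now with $u=e_1$, $u'=e_2$, $r=1$ and $\theta=\pi/h$. The identities (14) still hold. For $M\ge h$, consider (1) on $\mathcal X=[-2,2]^2\times[-4,0]^h$, with $g=\nabla\Phi$ and
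$$\Phi(\xi,\zeta):=\frac12\sum_{l=1}^hM^{-2l}\big(M\zeta_l-\langle v_l,\xi\rangle\big)^2.$$

For $\|\xi\|\le1$, let $Y(\xi):=(\xi,\zeta)\in\mathcal X$, where $\zeta_l=M^{-1}\min\{0,\langle v_l,\xi\rangle\}$. At this point, $-\partial\Phi/\partial\zeta_l$ is non-negative and vanishes when $\zeta_l<0$. So $(0,-\nabla_\zeta\Phi)$ belongs to the normal cone. Also,
$$-\nabla_\xi\Phi=-\sum_lM^{-2l}\max\{0,\langle v_l,\xi\rangle\}\,v_l.\tag{17}$$

For $j=1,\dots,h$, consider the curve $Y(\xi(t))$ with
$$\xi(t)=y_j+\exp(-M^{-2j}t)(y_{j-1}-y_j),\qquad0\le t\le M^{2j+1}.$$
By (14), the terms of (17) with $l<j$ vanish, and the term with $l=j$ equals $\dot\xi$. The remaining terms have total norm at most $hM^{-2j-2}$. Moreover, $\int\|\dot\zeta\|\,dt\le\sqrt h/M$. Thus the curve solves (1) with a residual whose norm has integral at most $2h/M$. It starts at $Y(y_{j-1})$ and ends within $2e^{-M}$ of $Y(y_j)$.

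Apply Lemma 2.1 to these $h$ curves in turn. The solution from $Y(y_0)=(e_1,0)$ comes within $h(2h/M+2e^{-M})$ of $Y(y_h)$. Since $\Phi(Y(y_h))=0$, this point is an equilibrium, so the same bound holds for the limit.

The origin is an equilibrium at distance $1$ from the initial point. Since $y_h=-\cos^h(\pi/h)e_1$, the distance from the initial point to the limit tends to $2$ as $M\to\infty$ and then $h\to\infty$.

*Step 2: Embedding.* Let $Q$ be the Hessian of $\Phi$, and let $b=(2,2,4,\dots,4)$, so that $\mathcal X+b=[0,4]^{h+2}$. Take $n=2(h+2)$ agents with $c_i=1$ and $B_i=4$. For $\mu>\|Q\|$, set
$$J=\frac12\begin{bmatrix}\mu I+Q&\mu I-Q\\\mu I-Q&\mu I+Q\end{bmatrix},\qquad z^*=\begin{bmatrix}b\\4\cdot\mathbf 1-b\end{bmatrix},\qquad p=\frac1\mu Jz^*.$$
The row sums of $J$ equal $\mu$, so $J$ is the Jacobian for $w_i^1=\mu$ and $a_{ik}=-J_{ik}$, $i\neq k$. It is positive semi-definite, because $J(x,x)=\mu(x,x)$ and $J(x,-x)=(Qx,-Qx)$.

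As $\mu\to\infty$, we have $p\to2\cdot\mathbf 1$, so (SA2) holds for large $\mu$. The two copies of each variable are adjacent. Each $\zeta_l$ is adjacent to a coordinate of $\xi$, and $\zeta_1$ is adjacent to both. Hence (SA1) holds.

Finally, $f(z)=J(z-z^*)$. The map $x\mapsto z^*+(x,-x)$ sends solutions and equilibria of Step 1 to solutions and equilibria of (3). It multiplies all distances by $\sqrt2$, so the lower bound carries over. ∎

**Proposition 6.2** ***(No finite bound below the threshold.)*** For every $m\ge1$ and $\varepsilon>0$, the selection ratio is unbounded over instances satisfying $w_i^j>(2-\varepsilon)d_i$ for all $i,j$.

*Proof:* Take two agents with $a_{12}=-1$, $c_i=p_i=1$ and $B_i=2$. Give both a preference weight $w$ with $\max\{1,2-\varepsilon\}<w<2$. Then $p\in\mathcal E$.

For $0<\delta<1$, the solution from $p+\delta(1,-1)$ is $p+\delta e^{(2-w)t}(1,-1)$ until it reaches the equilibrium $(2,0)$. Hence $\rho\ge(1-\delta)/\delta$. ∎

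## VII. An Explicit Example

We close with a small counterexample to [1, Theorem 4.6(3)]. Take three agents, one topic, unit prices, and
$$a_{12}=-2,\qquad a_{23}=-1,\qquad a_{13}=0,\qquad w=(4,6,2),$$
$$p=(12,12,12),\qquad B=(24,12,24),\qquad z_0=(0,12,24).$$
Hypothesis (H2) holds with equality, so $J$ is positive semi-definite. Also $p\in\mathcal E$.

In the coordinates $x=(12-z_1,\ z_2-12,\ 12-z_3)$, the unconstrained dynamics is
$$\dot x_1=2(x_2-x_1),\qquad\dot x_2=2x_1-3x_2+x_3,\qquad\dot x_3=x_2-x_3.$$
The constraints are $|x_1|\le12$, $|x_3|\le12$ and $-12\le x_2\le0$.

For $t\le\ln2$, the solution is $x(t)=(12e^{-2t},\,0,\,-12e^{-t})$. Indeed, the force $24e^{-2t}-12e^{-t}$ on agent $2$ is non-negative there, so that agent is held at its budget. At time $\ln2$, the state is $(3,0,-6)$.

From this state, the unconstrained solution stays in $[-6,3]^3$ and converges to consensus at the average value $-1$. Its derivative $\dot x_2$ is a combination of two exponentials with decay rates $3\pm\sqrt3$. This derivative vanishes at $\ln2$, so it has constant sign afterwards. Thus $x_2$ decreases from $0$ to $-1$, and the unconstrained solution remains feasible.

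We conclude that $z_\infty=(13,11,13)$, and
$$\|z_\infty-z_0\|^2=291>288=\|p-z_0\|^2.$$

**Remark 7.1** ***(The step that fails.)*** The proof in [1] uses the fact that distances to equilibria do not increase, and infers that the nearest equilibrium stays fixed along the solution. This inference is invalid. In the example, the nearest equilibrium moves while agent $2$ is held at its budget. Parts (1) and (2) of [1, Theorem 4.6], and convergence to some equilibrium point, are unaffected.

## VIII. Conclusions

Budget-constrained opinions need not converge to the nearest equilibrium, even for a positive semi-definite Jacobian. We found the optimal factor in place of this rule when the very weak antagonism condition is allowed to hold with equality. It equals $2/\sqrt3$, $(1+\sqrt{13})/\sqrt8$ and $2$ for one, two and at least three topics, respectively. Under positive semi-definiteness alone it is always $2$, and lowering the threshold in the antagonism condition makes it infinite. We have not determined the optimal factors for a fixed number of agents, or for several topics with a common price vector.

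## References

[1] P. Wankhede, N. Mandal, S. Martínez and P. Tallapragada, "Multi-topic projected opinion dynamics for resource allocation," *IEEE Conference on Decision and Control*, 2025, pp. 3469–3476. Statements and numbering refer to arXiv:2509.07847.

[2] M. Taylor, "Towards a mathematical theory of influence and attitude change," *Human Relations*, vol. 21, 1968.

[3] C. Altafini, "Consensus problems on networks with antagonistic interactions," *IEEE Transactions on Automatic Control*, vol. 58, 2013.

[4] V. Bosca and R. Ghrist, "Selective adaptation of beliefs and communication on cellular sheaves," arXiv:2601.22431, 2026.

[5] V. Thota and A. Bizyaeva, "Constraint-induced redistribution of social influence in nonlinear opinion dynamics," arXiv:2604.05140, 2026.

[6] A. Nedić, A. Ozdaglar and P. A. Parrilo, "Constrained consensus and optimization in multi-agent networks," *IEEE Transactions on Automatic Control*, vol. 55, 2010.

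[7] G. Shi, K. H. Johansson and Y. Hong, "Reaching an optimal consensus: Dynamical systems that compute intersections of convex sets," *IEEE Transactions on Automatic Control*, vol. 58, 2013.

[8] J. P. Boyle and R. L. Dykstra, "A method for finding projections onto the intersection of convex sets in Hilbert spaces," in *Advances in Order Restricted Statistical Inference*, Springer, 1986.

[9] H. H. Bauschke and J. M. Borwein, "On projection algorithms for solving convex feasibility problems," *SIAM Review*, vol. 38, 1996.

[10] B. Touri and A. Nedić, "Product of random stochastic matrices," *IEEE Transactions on Automatic Control*, vol. 59, 2014.

[11] E. Kopecká and V. Müller, "A product of three projections," *Studia Mathematica*, vol. 223, 2014.

[12] K. D. Gremban, *Combinatorial Preconditioners for Sparse, Symmetric, Diagonally Dominant Linear Systems*, Ph.D. thesis, Carnegie Mellon University, 1996.

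[13] H. Brezis, *Opérateurs maximaux monotones et semi-groupes de contractions dans les espaces de Hilbert*, North-Holland, 1973.

[14] B. Brogliato, A. Daniilidis, C. Lemaréchal and V. Acary, "On the equivalence between complementarity systems, projected systems and differential inclusions," *Systems & Control Letters*, vol. 55, 2006.

[15] R. E. Bruck, "Asymptotic convergence of nonlinear contraction semigroups in Hilbert space," *Journal of Functional Analysis*, vol. 18, 1975.
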